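\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GN}{\Gamma_{\rm NBS}}
\newcommand{\GK}{\Gamma_{\rm KSBS}}

\begin{document}

\title{\huge Pricing Relay Power Without Channel Knowledge When the Users Bargain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers an operator that sells the power of amplify-and-forward relays to $N$ users and knows nothing about their channels. The operator leads a Stackelberg game by posting a randomly drawn menu of allocations and payments, in which rebates are allowed. The users then bargain over that menu. They know each other's values, cannot exchange money, and get no relay service if they disagree. We study the fraction of the maximum total value that the operator can secure as expected revenue on every network. Against every efficient, symmetric and scale-covariant bargaining solution, a simple tariff secures a fraction arbitrarily close to $\lfloor N^2/4\rfloor/N^2$. Against the Nash solution, no tariff secures more. Against the Kalai-Smorodinsky solution, the optimal fraction lies between $4/9-4/N$ and $1/2$ for any number of relays, and is at most $4/9$ in the limit of many relays. For arbitrary value functions, the corresponding constant is $1/3$. Among the normalized $\alpha$-fair solutions, only the Nash solution holds the operator to one quarter as $N$ grows.
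\end{abstract}

\section{Introduction}
Relays improve the reliability and range of wireless links \cite{Laneman}. Forwarding costs power, however, and the owner of a relay expects to be paid for it. Markets for relay power have therefore received much attention. In \cite{Wang}, several relays compete in price to serve a source. In \cite{Ren}, one relay sets prices for users who choose their transmit powers non-cooperatively. In \cite{Huang}, the relay power is sold by auction.

Cao, Zhao, and Jing \cite{CZJ} studied users who cooperate. Their relay announces a unit price, and their users divide the power according to the Kalai-Smorodinsky bargaining solution (KSBS). They found the revenue-maximizing price for a relay that knows every channel. This knowledge is hard to obtain in such a model, because users who can agree on an allocation can also agree on what to report. Two basic questions are thus left open. How much can an uninformed leader earn from followers who bargain, if it may use any tariff at all? And does the answer depend on the bargaining solution that they use?

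Known results on collusion are not encouraging. For single-parameter buyers who can exchange money, only posted prices are truthful for all coalitions \cite{GH}. The best randomized price for one buyer whose value lies in $[1,H]$ secures a fraction $1/(1+\ln H)$ of that value \cite{EM}, which vanishes as $H$ grows. Cartels that cannot exchange money were studied in \cite{MM}, and optimal mechanisms against collusion were found in \cite{CK,Pavlov}. These works use a known prior and rely on the cartel members not knowing each other's values. Neither is available here.

Two earlier ideas are close to ours. In \cite{ACM,CLL}, an uninformed seller bars randomly chosen players from buying and rewards them for information about the rest. Those players act non-cooperatively. In \cite{MT}, the value of a supervisor to a principal depends on the supervisor's bargaining power inside a coalition with the agent. Our tariffs combine random exclusion with this use of bargaining power. We are not aware of an earlier prior-free guarantee of a constant fraction of the total value against a fully informed coalition of all the buyers, or of bounds on the best such fraction.

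In this paper, the operator posts an arbitrary random menu, and the users bargain over it without side payments. As in \cite{CZJ}, disagreement leaves them with their direct links. Our tariffs deny service to some users and pay them a small commission on the bill of the others. Standard bargaining solutions do not depend on the scale of a player's utility, so these users keep their full bargaining power and use it on the operator's behalf. This secures essentially the fraction $\lfloor N^2/4\rfloor/N^2$ against every efficient, symmetric and scale-covariant solution. We prove that no tariff does better against the Nash bargaining solution (NBS), so the NBS is an optimal defense for the users.

The KSBS protects them less. As the number of users grows, the best fraction that can be secured against it on all relay networks tends to $4/9$, and the best fraction that can be secured for arbitrary value functions tends to $1/3$. The converse for $4/9$ needs many relays. For one relay we obtain the bounds $4/9-4/N$ and $1/2$. For comparison, there are single-relay networks on which the optimal unit price of \cite{CZJ}, computed with full channel knowledge, earns a fraction of at most about $2/N$.

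Section \ref{sec-review} recalls the bargaining solutions, and Section \ref{sec-model} defines the network and the game. Section \ref{sec-solution} constructs the tariffs and proves the converses. Section \ref{sec-discussion} examines the assumptions, Section \ref{sec-numerical} evaluates an example, and Section \ref{sec-conclusion} concludes.

\section{Review of Bargaining Solutions}\label{sec-review}
Utilities are measured from the disagreement point. A bargaining problem is a nonempty compact convex set $\cS\subset\mathbb R_+^N$ such that $u\in\cS$ and $0\le u'\le u$ imply $u'\in\cS$. Its ideal point is given by $u_i^I=\max_{u\in\cS}u_i$. A solution $F$ selects a point $F(\cS)\in\cS$. Players with $u_i^I=0$ receive zero and are omitted from the sums and products in this section.

A solution is \emph{efficient} if no point of $\cS$ is strictly better for all players. It is \emph{symmetric} if it gives equal utilities whenever $\cS$ is invariant under permutations. It is \emph{scale covariant} if multiplying each coordinate of $\cS$ by its own positive constant transforms $F(\cS)$ in the same way. We call a solution with all three properties \emph{standard}.

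\subsection{Nash and Kalai-Smorodinsky Solutions}
The NBS \cite{Nash} is the point $u$ that maximizes $\prod_iu_i$. Its first-order condition gives
\begin{equation}\label{eq-foc}
\sum_i u_i'/u_i\le N\qquad\text{for all }u'\in\cS .
\end{equation}
The KSBS \cite{KS} is $ku^I$, where $k$ is the largest number with $ku^I\in\cS$. Let $e_i$ be the $i$th unit vector. Each $u_i^Ie_i$ lies in $\cS$, so $1/N\le k\le1$ whenever $u^I\ne0$. Both solutions are standard.

\subsection{Normalized $\alpha$-Fair Solutions}
Applying the $\alpha$-fair criterion of \cite{MW} to the ratios $u_i/u_i^I$ gives a family that connects the two. For $\alpha\ge0$, $\alpha\ne1$, the normalized $\alpha$-fair solution maximizes
\[
\frac1{1-\alpha}\sum_i\left(u_i/u_i^I\right)^{1-\alpha}.
\]
By convention, $\alpha=1$ denotes the NBS and $\alpha=\infty$ denotes the KSBS.

\section{Game Models for Pricing Without Channel Knowledge}\label{sec-model}
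\subsection{Network Model}
There are $N\ge2$ users and $J\ge1$ amplify-and-forward relays, all owned by one operator. Transmissions are orthogonal, and each destination uses maximum-ratio combining. User $i$ has transmit power $Q_i$, and its channels to and from Relay $j$ are $f_{ij}$ and $g_{ij}$. Relay $j$ has power $P_j$ and spends a fraction $x_{ij}\ge0$ of it on User $i$, where $\sum_ix_{ij}\le1$. As in \cite{CZJ}, which treats $J=1$, the value of an allocation $x$ to User $i$ is its gain in signal-to-noise ratio (SNR) over the direct link:
\begin{equation}\label{eq-value}
v_i(x)=\sum_{j=1}^J\frac{a_{ij}b_{ij}x_{ij}}{a_{ij}+b_{ij}x_{ij}},\qquad
a_{ij}=Q_i|f_{ij}|^2,\quad b_{ij}=\frac{a_{ij}P_j|g_{ij}|^2}{a_{ij}+1}.
\end{equation}
The $a_{ij}$ and $b_{ij}$ can be any positive numbers. We call $v=(v_1,\dots,v_N)$ a \emph{profile}. Multiplying any $v_i$ by a positive constant gives another profile. By taking the $a_{ij}$ large, $v_i$ can be made uniformly close to any nonnegative linear combination of $x_{i1},\dots,x_{iJ}$.

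Several results need much less structure. A \emph{market} consists of a set of allocations and a class of profiles that is closed under multiplication by positive constants. Each profile is a nonzero map from allocations to $\mathbb R_+^N$ with compact range. We require only that users can be switched off: for each allocation $x$ and set $B$ of users, there is an allocation $x_B$ that, under every profile, preserves the values of the users in $B$ and gives the others zero. Relay networks are markets, and so are combinatorial auctions with arbitrary nonnegative bundle values. Define
\[
W_B=\max_x\sum_{i\in B}v_i(x),\qquad W=W_{\{1,\dots,N\}},\qquad h_i=\max_xv_i(x),\qquad \bar h=\frac1N\sum_ih_i .
\]

\subsection{Game Theoretical Model for Tariffs}
A \emph{contract} $\pi$ consists of a schedule, which is a finitely supported distribution over allocations, and a payment vector $p\in\mathbb R^N$. A negative payment is a rebate. Let $v_i(\pi)$ be the expected value of the schedule to User $i$. Its utility is $u_i(\pi)=v_i(\pi)-p_i$. The contract is \emph{acceptable} if $u(\pi)\ge0$.

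A \emph{menu} $M$ is a convex set of contracts that contains the null contract, with no service and no payments. Convexity expresses the users' ability to time-share. Under profile $v$, the menu creates the bargaining problem
\[
\cS(M,v)=\{u\in\mathbb R_+^N:\ u\le u(\pi)\text{ for some }\pi\in M\}.
\]
We allow every menu for which these sets are compact. A unit price defines a menu. More generally, when the users coordinate their messages, a selling protocol matters only through the menu of outcomes that they can jointly reach.

A \emph{tariff} is a probability distribution over menus, chosen without knowledge of $v$. The operator draws $M$ and posts it. The users, who know $v$ and cannot exchange money, then sign a contract with $u(\pi)\ge F(\cS(M,v))$. Ties may be broken by any measurable rule, and our bounds hold for every such rule. In particular, they cover Pareto-improving refinements of the KSBS. The revenue is
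\begin{equation}\label{eq-revenue}
R(M,v)=\sum_ip_i=\sum_iv_i(\pi)-\sum_iu_i(\pi)\le W .
\end{equation}
The \emph{optimal revenue share} against $F$ is
\[
\Gamma_F=\sup_{\text{tariffs}}\ \inf_v\ \frac{\E\,R(M,v)}{W(v)} .
\]
For the relay network we write $\Gamma_F(N,J)$.

\section{Tariff Solutions and Optimal Revenue Shares}\label{sec-solution}
We proceed by backward induction. We first solve the user game for a family of menus. We then bound the operator's revenue from below with these menus, and from above over all menus.

\subsection{User Responses to Commission Menus}
Fix a commission rate $\epsilon\in(0,1)$ and a set $B$ of $n$ \emph{buyers}, where $1\le n<N$. The other $m=N-n$ users are \emph{brokers}. The \emph{plain menu} contains every contract that uses only allocations of the form $x_B$ and satisfies
\[
p_l\le0\quad(l\notin B),\qquad -\sum_{l\notin B}p_l=\epsilon T,\qquad\text{where }T=\sum_{i\in B}p_i .
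\]
Thus the buyers pay a bill $T\ge0$, the brokers divide $\epsilon T$, and the revenue is $(1-\epsilon)T$. The \emph{capped menu} adds the condition $p_i\ge-T/m$ for each buyer. The \emph{pooled menu} instead adds the condition that the brokers receive equal amounts.

In all three menus, an acceptable contract has $T\le W_B$ and its utilities lie in the simplex
\begin{equation}\label{eq-simplex}
u\ge0,\qquad \sum_{i\in B}u_i+\frac1\epsilon\sum_{l\notin B}u_l\le W_B .
\end{equation}
The value vectors form a compact set and the permitted payments form a closed convex cone, so $\cS(M,v)$ is compact. Our revenue bounds are trivial when $W_B=0$, and we assume $W_B>0$ in their proofs.

\begin{lemma}\label{lem-plain}
In any market and under any standard solution, the plain menu yields $T=(m/N)W_B$.
\end{lemma}
\begin{IEEEproof}
Let $u$ satisfy (\ref{eq-simplex}) with equality. Choose an allocation $x=x_B$ that attains $W_B$, and set $p_i=v_i(x)-u_i$ for all $i$. This contract is in the menu. Hence $\cS(M,v)$ is the whole simplex (\ref{eq-simplex}). After the brokers' utilities are divided by $\epsilon$, the simplex is symmetric, so every user receives $W_B/N$ in these units. The bill is the sum of the brokers' rescaled utilities.
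\end{IEEEproof}

The bill does not depend on $\epsilon$, so the brokers' bargaining power costs the operator almost nothing. Against the KSBS the operator can do better. The cap lowers the buyers' ideal utilities, and with them the buyers' claims, while leaving the resulting agreement available.

\begin{lemma}\label{lem-capped}
Let $1<\alpha\le\infty$ and $\gamma=1-1/\alpha$. Define
\[
\Phi(w,h)=\frac{w}{1+(n/m)(h/w)^\gamma},\qquad \Phi(0,h)=0 .
\]
In any market and under the normalized $\alpha$-fair solution, the capped menu yields
\begin{equation}\label{eq-capped}
T\ge\Phi\Big(W_B,\ \frac1n\sum_{i\in B}h_i+\frac{W_B}m\Big).
\end{equation}
If $B$ is a uniformly random set of size $n$ and $0\le w\le\E W_B$, then
\begin{equation}\label{eq-capped-mean}
\E\,T\ge\Phi(w,\ \bar h+W/m).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Divide the brokers' utilities by $\epsilon$. Each broker then has ideal utility $W_B$, attained when the buyers pay their full values and this broker takes the whole commission. For a buyer, (\ref{eq-simplex}) and the cap give $u_i^I\le\min\{W_B,\ h_i+W_B/m\}$. Put
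\[
u_i^*=W_B\,\frac{(u_i^I)^\gamma}{\sum_{l=1}^N(u_l^I)^\gamma}.
\]
For finite $\alpha$, the first-order conditions show that $u^*$ is the unique maximizer of the objective over the whole simplex. For $\alpha=\infty$, it is the largest multiple of $u^I$ in the simplex. So $u^*$ is the solution provided that the capped menu can deliver it.

Use the contract from the proof of Lemma \ref{lem-plain}. Each broker receives $T/m$ in the rescaled units. No buyer receives more, since $u_i^I\le W_B$. Hence $p_i\ge-u_i^*\ge-T/m$ for every buyer, and the cap is met. Therefore
\[
T=\frac{W_B}{1+m^{-1}\sum_{i\in B}(u_i^I/W_B)^\gamma},
\]
and (\ref{eq-capped}) follows from the concavity of $s\mapsto s^\gamma$.

The function $\Phi$ is the perspective of the convex function $s\mapsto1/(1+(n/m)s^\gamma)$, so it is jointly convex. It is nondecreasing in $w$ and nonincreasing in $h$. Jensen's inequality and $W_B\le W$ give (\ref{eq-capped-mean}).
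\end{IEEEproof}

It remains to bound the value lost by excluding the brokers.

\begin{lemma}\label{lem-welfare}
Let $B$ be a uniformly random set of size $n$. In any market, $\E W_B\ge(n/N)W$. In a relay network,
\[
\E W_B\ge\frac{n-1}NW+\frac m{N-1}\bar h .
\]
\end{lemma}
\begin{IEEEproof}
Let $x^*$ attain $W$. The allocation $x_B^*$ gives the first bound. For the second, generate $B$ by drawing one user $i$ and then a set $B'$ of $n-1$ other users. The members of $B'$ keep their shares in $x^*$, which contributes $(n-1)W/N$ in expectation. User $i$ takes all the remaining power. Given $i$, its expected fraction of each relay is at least $1-(n-1)/(N-1)=m/(N-1)$. Each term of (\ref{eq-value}) is concave and vanishes at zero, so the expected value to User $i$ is at least $h_im/(N-1)$.
\end{IEEEproof}

The tariff is summarized in Algorithm \ref{alg}. No step uses information about the channels.

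\begin{algorithm}
\caption{Commission tariff.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $n$ and a small $\epsilon>0$. The default is $n=\lfloor N/2\rfloor$.
\STATE Draw the set $B$ of $n$ buyers uniformly at random.
\STATE Post the plain menu, or the capped menu if the users follow the KSBS.
\STATE Carry out the contract that the users sign.
\end{algorithmic}
\end{algorithm}

\subsection{Optimal Revenue Share Against the NBS}
All our converses rest on one observation. A contract that the users sign when their values are small is nearly free when their values are large. It then competes with any expensive contract that the operator would like them to sign.

\begin{theorem}\label{thm-nash}
Let $c_N=\lfloor N^2/4\rfloor/N^2$. In any market and under any standard solution, Algorithm \ref{alg} with the plain menu and the default $n$ has $\E R\ge(1-\epsilon)c_NW$ for every profile. In relay networks,
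\[
\GN(N,J)=c_N\qquad\text{for all }N\ge2,\ J\ge1 .
\]
\end{theorem}
\begin{IEEEproof}
Lemmas \ref{lem-plain} and \ref{lem-welfare} give $\E T\ge mnW/N^2=c_NW$, which proves the first claim.

For the converse, take $a_{ij}=1/J$ and let all $b_{ij}$ be large. Then $v_i\le1$ everywhere and $W(v)$ is arbitrarily close to $N$. We call such a profile \emph{saturated}. Fix an integer $L\ge2$ and a menu $M$. For $s=0,\dots,L-1$, let $\pi_s$ be the contract signed under the profile $L^sv$. Write its utility vector as $L^sz^s$, and put $y^s=v(\pi_s)\in[0,1]^N$. Define
\[
\Psi(y)=\frac1N\Big(\sum_i\sqrt{y_i}\Big)^2 .
\]

Let $s\ge1$. Since $\pi_{s-1}$ is acceptable under $L^{s-1}v$, it gives User $i$ utility at least $(L^s-L^{s-1})y_i^{s-1}$ under $L^sv$. By (\ref{eq-foc}), $(1-1/L)\sum_iy_i^{s-1}/z_i^s\le N$, where terms with zero numerator are omitted. The Cauchy-Schwarz inequality then gives
\[
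\sum_iz_i^s\ge(1-1/L)\Psi(y^{s-1})\ge\Psi(y^{s-1})-N/L .
\]
The function $\sum_iy_i-\Psi(y)$ is convex in the variables $\sqrt{y_i}$. Its maximum over $[0,1]^N$ is thus attained at a vertex, and equals $\max_nn(N-n)/N=Nc_N$. Summing (\ref{eq-revenue}) over $s$, we obtain
\[
\sum_{s=0}^{L-1}\frac{R(M,L^sv)}{L^s}
\le\sum_{s=0}^{L-2}\Big(\sum_iy_i^s-\Psi(y^s)\Big)+\sum_iy_i^{L-1}+N
\le LNc_N+2N .
\]
This holds for every menu, and hence in expectation for every tariff. On one of the $L$ profiles, the share is therefore at most $(c_N+2/L)N/W(v)$. Let $L\to\infty$ and $W(v)\to N$.
\end{IEEEproof}

Suppose that the users choose a standard solution to minimize the share, and the operator chooses a tariff to maximize it. By Theorem \ref{thm-nash}, this game has value $c_N$ and the NBS is optimal for the users. The converse holds even for an operator that knows the profile up to a common factor, for instance one that knows all the channels but not the monetary value of SNR.

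\subsection{Optimal Revenue Share Against the KSBS}
The KSBS depends on contracts that are never signed, since they move the ideal point. To control all such effects, we pass to a limit of large values. For a menu $M$ and a profile $v$, let
\[
\rho(M,v)=\limsup_{t\to\infty}R(M,tv)/t,
\]
where $t$ runs over the positive integers. For every finitely supported distribution of profiles,
\begin{equation}\label{eq-average}
\Gamma_F\le\sup_M\ \E_v\,\frac{\rho(M,v)}{W(v)} .
\end{equation}
Indeed, the worst-case share of a tariff is at most $\E_M\E_v[R(M,tv)/(tW(v))]$ for each $t$. The integrand is at most $1$, so the reverse Fatou lemma applies.

Call a contract \emph{proper} if $p_i>0$ implies $v_i(\pi)>0$. Acceptable contracts are proper, and the proper contracts of $M$ form a convex set. Let $Y$ be the closure of the set of their value vectors $v(\pi)$. The next lemma shows that, in the limit, the users bargain as if every point of $Y$ were free.

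\begin{lemma}\label{lem-limit}
If $\rho=\rho(M,v)>0$, there are $y\in Y$ and $z\in\mathbb R_+^N$ with $\rho=\sum_i(y_i-z_i)$ and with the following properties.

(a) Under the NBS, for every $y'\in Y$ we have $z_i>0$ whenever $y_i'>0$, and $\sum_{i:y_i'>0}y_i'/z_i\le N$.

(b) Under the KSBS, there is $k\ge1/N$ such that $z_i\ge ky_i'$ for all $i$ and all $y'\in Y$. Moreover, for every $y'\in Y$, every $\tau\ge0$, and every set $B$ of users with positive $z_i$,
\begin{equation}\label{eq-time}
\tau+k\sum_{i\in B}\Big(1-\frac{\tau y_i'}{z_i}\Big)^++k(N-|B|)\ge1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\pi_t$ be the contract signed under $tv$, and let $u^t(\cdot)$ denote utilities under $tv$. Pass to a subsequence on which $R(M,tv)/t\to\rho$. By (\ref{eq-revenue}), the vectors $u^t(\pi_t)/t$ are bounded on it. We may therefore assume that $v(\pi_t)\to y$ and $u^t(\pi_t)/t\to z$. Then $y\in Y$ and $\rho=\sum_i(y_i-z_i)$.

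By continuity, it suffices to treat $y'=v(\pi)$ for a fixed proper $\pi\in M$. Properness gives $u^t(\pi)\ge0$ for large $t$, so $u^t(\pi)\in\cS(M,tv)$. Also $u^t(\pi)/t\to y'$. Taking limits in (\ref{eq-foc}) proves (a).

For (b), let $k_tu^I$ be the KSBS under $tv$. Since $\rho>0$, some proper contract has a nonzero value vector, so $u^I\ne0$ for large $t$. We may assume that $k_t\to k\ge1/N$. The inequalities $u_i^t(\pi_t)\ge k_tu_i^I\ge k_tu_i^t(\pi)$ give $z_i\ge ky_i'$. Now set
\[
d_i=k_t\Big(1-\frac{\tau u_i^t(\pi)}{u_i^t(\pi_t)}\Big)^+\quad(i\in B),\qquad d_i=k_t\quad(i\notin B).
\]
Because $u_i^t(\pi_t)\ge k_tu_i^I$, the vector $\tau u^t(\pi)+\sum_id_iu_i^Ie_i$ dominates $k_tu^I$. Dividing it by $\tau+\sum_id_i>0$ gives a convex combination of points of $\cS(M,tv)$. The maximality of $k_t$ forces $\tau+\sum_id_i\ge1$, and the limit is (\ref{eq-time}).
\end{IEEEproof}

We use part (b) in the following form.

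\begin{lemma}\label{lem-count}
In Lemma \ref{lem-limit}(b), let $B$ be a set of $\nu N>0$ users, and let $\kappa$ and $q_i$ $(i\in B)$ be positive. Assume that

(i) for each $i\in B$, some $y'\in Y$ has $y_i'\ge Nq_i/3$;

(ii) a single $y'\in Y$ has $y_i'\ge\kappa q_i$ for all $i\in B$.

\noindent Let $\bar s$ be the average of $z_i/q_i$ over $B$. Then, for some $\eta\in(0,1]$,
\begin{equation}\label{eq-count}
\bar s\,\eta\,(3+1/\kappa-3\nu\eta)\ge1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $s_i=z_i/q_i$ and $s_0=Nk/3$. By (i), $s_i\ge s_0>0$. Apply (\ref{eq-time}) with the point in (ii) and $\tau=s_0/\kappa$. Since $\sum_{i\in B}1/s_i\ge\nu N/\bar s$, we get
\[
1\le\frac{s_0}\kappa+kN-k\sum_{i\in B}\frac{s_0}{s_i}\le\frac{s_0}\kappa+3s_0-\frac{3\nu s_0^2}{\bar s}.
\]
Take $\eta=s_0/\bar s$.
\end{IEEEproof}

We now construct networks in which no menu can avoid (i) and (ii). For a set $G$ of relays, write $x_i[G]=|G|^{-1}\sum_{j\in G}x_{ij}$. Given disjoint sets $G_1,\dots,G_N$ of equal size, with union $G$, define
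\begin{equation}\label{eq-hard}
\hat v_i(x)=\frac23\,x_i[G_i]+\frac N3\,x_i[G].
\end{equation}
To User $i$, a relay in $G_i$ is worth three times as much as another relay in $G$, and relays outside $G$ are worthless. We hide both the location and the size of these sets. A menu that lets users obtain their own sets must then also let any subgroup spread over all of $G$.

\begin{lemma}\label{lem-hide}
Fix $N$ and $\delta>0$. For all sufficiently large $J$, there is a distribution of $(G_1,\dots,G_N)$ with the following property. For each nonempty compact convex set $K$ of allocations, with probability at least $1-\delta$, every $x\in K$ and every nonempty set $B$ of users admit an $x'\in K$ with
\[
\hat v_i(x')\ge\kappa_B\,(x_i[G_i]-\delta)\quad\text{for all }i\in B,\qquad\text{where }\kappa_B=\frac23+\frac N{3|B|}.
\]
\end{lemma}
\begin{IEEEproof}
Let $L$ be a large integer and $r_0$ a large multiple of $N!$, and let $J\ge r_0N^{L+1}$. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$. Then draw $G_1,\dots,G_N$ uniformly among disjoint sets of size $r=r_0N^\ell$.

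Fix $B$ with $|B|=n$, and fix a probability vector $\omega$ on $B$. Divide $\bigcup_{l\notin B}G_l$ uniformly at random into $n$ equal parts, and add one part to each $G_i$ with $i\in B$. Call the enlarged sets $G_i^+$. Given $\ell$, they are uniformly random disjoint sets of size $Nr/n$. Given the enlarged sets, each $G_i$ is a uniformly random $r$-subset of $G_i^+$. With all sums taken over $B$, define
\[
H=\max_{x\in K}\sum_i\omega_ix_i[G_i],\qquad
H^+=\max_{x\in K}\sum_i\omega_ix_i[G_i^+],\qquad
\hat H=\max_{x\in K}\sum_i\frac{\omega_i\hat v_i(x)}{\kappa_B}.
\]
Choose a maximizer $x^+$ for $H^+$ as a function of the enlarged sets, and let
\[
\Delta=\sum_i\omega_i\big(x_i^+[G_i]-x_i^+[G_i^+]\big).
\]
The mean of $r$ samples drawn without replacement from numbers in $[0,1]$ is unbiased and has variance at most $1/r$. Hence $\E\Delta=0$ and $\E|\Delta|\le r_0^{-1/2}$. Using $x^+$ in the definition of $H$ shows that $Z=H-H^+-\Delta\ge0$.

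Let $\phi(r)\in[0,1]$ be the expectation of $H$ for uniformly random disjoint sets of size $r$. The same subsampling argument, applied to any two sizes, shows that $\phi$ is nonincreasing. Therefore
\[
\E Z=\frac1L\sum_{\ell=0}^{L-1}\big[\phi(r_0N^\ell)-\phi(r_0N^{\ell+1}/n)\big]
\le\frac1L\sum_{\ell=0}^{L-1}\big[\phi(r_0N^\ell)-\phi(r_0N^{\ell+1})\big]\le\frac1L .
\]
Since $x_i[G]\ge x_i[G_i^+]/n$, using $x^+$ in $\hat H$ gives $\hat H\ge H^++2\Delta/(3\kappa_B)$. As $\kappa_B\ge1$, it follows that $H-\hat H\le Z+|\Delta|$. Thus
\[
\E(H-\hat H)^+\le1/L+r_0^{-1/2}.
\]

As a function of $\omega$, $H-\hat H$ is $(N+1)$-Lipschitz in the $\ell_1$ norm. For each $B$, take a finite net of mesh $\delta/(2N+2)$. The total number of net points depends only on $N$ and $\delta$. By Markov's inequality and a union bound, we can choose $L$ and $r_0$, independently of $K$, so that with probability at least $1-\delta$ we have $H-\hat H\le\delta/2$ at every net point. On this event, $H\le\hat H+\delta$ for all $B$ and $\omega$. For each $x\in K$, the minimax theorem then gives
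\[
\max_{x'\in K}\min_{i\in B}\Big(\frac{\hat v_i(x')}{\kappa_B}-x_i[G_i]\Big)
=\min_\omega\Big(\hat H-\sum_i\omega_ix_i[G_i]\Big)\ge-\delta ,
\]
which is the claim.
\end{IEEEproof}

We can now bound the revenue share against the solution used in \cite{CZJ}.

\begin{theorem}\label{thm-ks}
For all $N\ge2$ and $J\ge1$,
\[
\frac49-\frac4N\le\GK(N,J)\le\frac12 .
\]
For every $N$, $\limsup_{J\to\infty}\GK(N,J)\le4/9$. Consequently, $\inf_J\GK(N,J)\to4/9$ as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
\emph{The lower bound.} We may assume $N>9$. Use the capped menu with $n=\lfloor N/2\rfloor$, and put $w_0=(W+\bar h)/2$. Lemma \ref{lem-welfare} gives $\E W_B\ge(1-3/N)w_0$. Also $n\le m$ and $W/m\le4w_0/N$. By (\ref{eq-capped-mean}) with $\gamma=1$,
\[
\E T\ge\frac{(1-3/N)^2}{1+1/N}\cdot\frac{w_0^2}{w_0+\bar h}
\ge\Big(1-\frac7N\Big)\frac{(W+\bar h)^2}{2(W+3\bar h)}\ge\Big(1-\frac7N\Big)\frac{4W}9 .
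\]
The last step is equivalent to $(W-3\bar h)^2\ge0$. Let $\epsilon\to0$.

\emph{Preparation for the upper bounds.} Fix a menu. In a relay network, $v_i(\pi)>0$ exactly when User $i$ receives some power with positive probability. Hence properness does not depend on the profile. Let $K$ be the closure of the set of mean allocations of the proper contracts. It is compact, convex and independent of the profile. Suppose that $v$ is uniformly within $\delta$ of a linear map $\hat v$. Then every point of $Y$ is within $\delta$, in each coordinate, of a point of $\hat v(K)$, and conversely. The bounds on $\rho$ below are nonnegative, so we may assume $\rho>0$ when proving them.

\emph{The bound $1/2$.} Let $\xi_i=\max_{x\in K}x_{i1}$, and let $\bar\xi$ be the average of the $\xi_i$. Take a profile $v^0$ in which each $v_i$ is within $\delta$ of $x_{i1}$. Lemma \ref{lem-limit}(b) gives $z_i\ge(\xi_i-\delta)/N$, so $\rho\le1-\bar\xi+(N+1)\delta$. For each $i$, take a profile $v^i$ in which $v_i$ is within $\delta$ of $x_{i1}$ and all other values are at most $\delta$. There $\rho\le\xi_i+N\delta$. All these profiles have $W\ge1-\delta$. Give $v^0$ probability $1/2$ and each $v^i$ probability $1/(2N)$. Apply (\ref{eq-average}) and let $\delta\to0$.

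\emph{The bound $4/9$.} Draw the sets as in Lemma \ref{lem-hide}, and take a profile within $\delta$ of (\ref{eq-hard}). Giving $G_i$ to User $i$ for each $i$ shows that $W\ge N(1-\delta)$. Assume the event of that lemma. Take $y$ and $z$ from Lemma \ref{lem-limit}, and $x\in K$ with $y_i\le\hat v_i(x)+\delta$ for all $i$. Put
\[
q_i=(x_i[G_i]-2\delta)^+,\qquad B=\{i:\ z_i<2q_i/3\}.
\]
Since $\sum_ix_i[G]\le1$ and $q_i\le1$,
\begin{equation}\label{eq-rho}
\rho\le\frac N3+\sum_i\Big(\frac23q_i-z_i\Big)+3N\delta
\le\frac N3+\sum_{i\in B}\Big(\frac23-\frac{z_i}{q_i}\Big)+3N\delta .
\end{equation}
We claim that the last sum is at most $N/9$. Let $|B|=\nu N$. The claim is immediate if $\nu\le1/6$, so assume $\nu>1/6$.

Lemma \ref{lem-hide} applied to the singletons gives condition (i) of Lemma \ref{lem-count}. Applied to $B$, it gives condition (ii) with $\kappa=(1+2\nu)/(3\nu)$. In both cases the second $\delta$ in $q_i$ absorbs the difference between $v$ and $\hat v$, because the factor in Lemma \ref{lem-hide} is at least $1$. Thus (\ref{eq-count}) reads
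\[
3\bar s\,\eta(c-\nu\eta)\ge1,\qquad\text{where }c=\frac{1+3\nu}{1+2\nu}\le\frac43 .
\]
It suffices to prove that
\begin{equation}\label{eq-poly}
(6\nu-1)\,\eta(c-\nu\eta)\le3\nu ,
\end{equation}
since then $9\nu\bar s\ge6\nu-1$, that is, $\nu(2/3-\bar s)\le1/9$.

If $2\nu\le c$, the left side of (\ref{eq-poly}) is largest at $\eta=1$, and
\[
3\nu-(6\nu-1)(c-\nu)=\frac{(2\nu-1)^2(3\nu+1)}{1+2\nu}\ge0 .
\]
If $2\nu>c$, we use $\eta(c-\nu\eta)\le c^2/(4\nu)$ and need $(6\nu-1)c^2\le12\nu^2$. For $\nu\le2/3$ this follows from $c<2\nu$. For $\nu\ge2/3$ it follows from $c\le4/3$ and
\[
12\nu^2-\tfrac{16}9(6\nu-1)=\tfrac49(3\nu-2)(9\nu-2)\ge0 .
\]

The claim and (\ref{eq-rho}) give $\rho\le N(4/9+3\delta)$ with probability at least $1-\delta$. Otherwise $\rho\le W$. By (\ref{eq-average}), $\GK(N,J)\le(4/9+3\delta)/(1-\delta)+\delta$ for all large $J$. Let $\delta\to0$.
\end{IEEEproof}

The lower bound $4/9$ uses the fact that power withheld from the brokers is still useful to the buyers. Without this property the constant changes. Define the \emph{broadcast market} as follows. The operator selects one of $J$ configurations, such as beam patterns, and admits a set of users. Under configuration $j$, an admitted User $i$ has an arbitrary value $w_{ij}>0$. Users who are not admitted have value zero.

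\begin{theorem}\label{thm-general}
In any market, $\GK\ge1/3-4/N$. In the broadcast market, $\limsup_{J\to\infty}\GK\le1/3$ for every $N$.
\end{theorem}
\begin{IEEEproof}
For the lower bound, assume $N>12$. With probability $2/3$, use the capped menu with $n=\lfloor2N/3\rfloor$ random buyers. Here $n/m\le2$, $W/m\le3W/N$, and $\E W_B\ge(1-1/N)2W/3$. So (\ref{eq-capped-mean}) gives
\[
\E T\ge\frac{(1-1/N)^2}{1+8/N}\cdot\frac{2W^2}{3(W+3\bar h)} .
\]
With probability $1/3$, use the plain menu with one random buyer, for which $\E T=(1-1/N)\bar h$. The overall expected bill is at least $1-10/N$ times
\[
\frac{4W^2}{9(W+3\bar h)}+\frac{\bar h}3=\frac W3+\frac{(W-3\bar h)^2}{9(W+3\bar h)}\ge\frac W3 .
\]
Let $\epsilon\to0$.

For the converse, fix a menu. Let $x_{ij}$ be the probability that configuration $j$ is used with User $i$ admitted, so that $\sum_j\max_ix_{ij}\le1$. Properness is again independent of the profile, and we define $K$ as before. Draw a configuration $j_0$ and sets $G_1,\dots,G_N$ of $r$ configurations each, uniformly at random and all disjoint. Let
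\[
\hat v_i(x)=x_{ij_0}+\frac N3\sum_{j\in G_i}x_{ij},
\]
and obtain a profile by replacing the zero coefficients with $\delta$. It has $W\ge N$. By exchangeability, with probability at least $1-N/(r+1)$, every user $i$ has some $j\in G_i$ with $\max_Kx_{ij}\ge\max_Kx_{ij_0}$.

Assume this event and $\rho>0$. Take $y$, $z$ and $x$ as in the previous proof, and put
\[
\xi=\max_ix_{ij_0},\qquad q_i=(x_{ij_0}-2\delta)^+,\qquad B=\{i:\ z_i<q_i\}.
\]
Since $q_i\le\xi$,
\[
\rho\le(1-\xi)\frac N3+\xi\sum_{i\in B}\Big(1-\frac{z_i}{q_i}\Big)+3N\delta .
\]
If $B$ is nonempty, the event gives condition (i) of Lemma \ref{lem-count}, and $x$ itself gives condition (ii) with $\kappa=1$. Since $\eta(4-3\nu\eta)\le4/(3\nu)$, (\ref{eq-count}) implies $\bar s\ge3\nu/4$. The sum is therefore at most $N\nu(1-3\nu/4)\le N/3$. Hence $\rho\le N(1/3+3\delta)$. By (\ref{eq-average}), $\GK\le1/3+3\delta+N/(r+1)$ whenever $J>Nr$. Let $\delta\to0$ and $r\to\infty$.
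\end{IEEEproof}

\subsection{Other Fairness Criteria}
Within the $\alpha$-fair family, moving away from the NBS in either direction increases the operator's share in large networks.

\begin{theorem}\label{thm-alpha}
Fix $J$, and let $\Gamma_\alpha(N,J)$ be the optimal share against the normalized $\alpha$-fair solution. As $N\to\infty$, it tends to $1$ if $0\le\alpha<1$, and it tends to $1/4$ if $\alpha=1$. Its lower limit is strictly greater than $1/4$ if $1<\alpha\le\infty$.
\end{theorem}
\begin{IEEEproof}
The case $\alpha=1$ is Theorem \ref{thm-nash}.

For $\alpha<1$, use the pooled menu with $m=\lceil N^{(1+\alpha)/2}\rceil$ random brokers. A buyer's ideal utility is $W_B$, and every broker has $u_l/u_l^I=T/W_B$. The signed contract maximizes $\sum_i(u_i/u_i^I)^{1-\alpha}$. This sum equals $m$ for the acceptable contract with $T=W_B$. By concavity, the buyers contribute at most $n^\alpha$ to it. Hence $(T/W_B)^{1-\alpha}\ge1-N^\alpha/m$, which tends to $1$. Also $\E W_B/W\ge n/N\to1$. Let $\epsilon\to0$.

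For $\alpha>1$, use the capped menu with $n=\lfloor N/2\rfloor$, and put $\beta=\bar h/W\in[0,1]$. By Lemmas \ref{lem-capped} and \ref{lem-welfare} and uniform continuity, the lower limit is at least
\[
\min_{0\le\beta\le1}\ \frac{(1+\beta)/2}{1+\big(2\beta/(1+\beta)\big)^\gamma}.
\]
This continuous function equals $1/2$ at $\beta=0$ and is at least $(1+\beta)/4$ elsewhere. Its minimum therefore exceeds $1/4$.
\end{IEEEproof}

\section{Discussion}\label{sec-discussion}
This section considers a special class of networks and then examines the main assumptions of the model.

The gap between the NBS and the KSBS is much wider when a typical user could obtain only a small part of the total value on its own.

\begin{proposition}\label{prop-light}
Restrict the relay profiles to those with $\bar h\le\beta W$, where $\beta>1/N$ is known. Then $\GK\ge1-4\max\{\sqrt\beta,N^{-1/3}\}$, while $\GN=c_N$.
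\end{proposition}
\begin{IEEEproof}
Let $\mu$ denote the maximum, and assume $\mu<1/4$. Use the capped menu with $m=\lceil\mu N\rceil$. By (\ref{eq-capped-mean}) with $w=nW/N$,
\[
\frac{\E T}W\ge\frac{1-m/N}{1+N\beta/m+N/m^2}\ge1-\frac mN-\frac{N\beta}m-\frac N{m^2}\ge1-4\mu .
\]
The saturated profiles in the proof of Theorem \ref{thm-nash} satisfy the restriction once $W(v)\ge1/\beta$, so that theorem is unchanged.
\end{IEEEproof}

We assumed that the users cannot exchange money. The share falls gradually as this assumption is relaxed.

\begin{proposition}\label{prop-side}
Suppose that the users of a relay network can make side payments, of which a known fraction $\theta\in(0,1]$ reaches the recipient. Then $\Gamma_F\ge(1-\theta)c_N$ for every standard solution, and $\GN\le(1-\theta)/4$. The two bounds agree for even $N$.
\end{proposition}
\begin{IEEEproof}
The lower bound is trivial for $\theta=1$. Otherwise use the plain menu with $\epsilon>\theta$. Every side payment strictly decreases the weighted sum in (\ref{eq-simplex}). So the bargaining set is unchanged and the signed contract involves no side payment. Apply the first part of Theorem \ref{thm-nash} and let $\epsilon\downarrow\theta$.

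For the converse, include the side payments in the vector $p$. This gives an enlarged menu in which $\sum_ip_i$ is at least the true revenue. Take a saturated profile with $\rho>0$ and apply Lemma \ref{lem-limit}(a). At the NBS, $u_l\ge\theta u_i$ for all $i$ and $l$, since otherwise a small payment from $i$ to $l$ would increase the product. Thus $z_i\ge\theta\max_lz_l>0$ for all $i$. Put
\[
\zeta=\min\Big\{\max_lz_l,\ \frac1{2-\theta}\Big\},\qquad \mu=\zeta-(1-\theta)\zeta^2 .
\]
From $\sum_iy_i/z_i\le N$ and $0\le y_i\le1$, we obtain
\[
\rho\le\sum_i\big[(1-\mu/z_i)^++\mu-z_i\big].
\]
A term with $z_i\le\mu$ is at most $\mu-\theta\zeta=(1-\theta)\zeta(1-\zeta)$. Any other term equals $(1-z_i)(1-\mu/z_i)$, which increases up to its maximum at $z_i=\sqrt\mu$. Either $z_i\le\zeta\le\sqrt\mu$ for all $i$, or $\zeta=\sqrt\mu$. In both cases the term is at most its value at $\zeta$, which is again $(1-\theta)\zeta(1-\zeta)$. Hence $\rho\le N(1-\theta)/4$, and (\ref{eq-average}) completes the proof.
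\end{IEEEproof}

The random draw is also essential, and it must take place before the users bargain.

\begin{proposition}\label{prop-det}
In a relay network, no tariff that consists of a single menu secures a positive share against the NBS.
\end{proposition}
\begin{IEEEproof}
Suppose that some user is served by no proper contract. Scaling up its value makes $W$ arbitrarily large, while the revenue stays bounded above. Otherwise, fix a profile and let $y^*>0$ maximize $\prod_iy_i$ over $Y$. Divide each $v_i$ by $y_i^*$. For the new profile, $(1,\dots,1)\in Y$, and the first-order condition gives $\sum_iy_i\le N$ on $Y$. If $\rho>0$, Lemma \ref{lem-limit}(a) gives $\sum_i1/z_i\le N$. Then $\sum_iz_i\ge N\ge\sum_iy_i$, a contradiction.
\end{IEEEproof}

Three further limits should be noted. First, the disagreement point is fixed at no relay service. The operator can enforce this by requiring all users to sign, but our converses do not cover an operator that can impose a different fallback game. Second, the ideal point is computed over acceptable contracts. This agrees with \cite{CZJ} for a unit price, but other conventions could give other constants for general menus. Third, the revenue has a cost in efficiency and equality, since the brokers receive no relay service. Against the NBS, some inequality is unavoidable at large values. By Lemma \ref{lem-limit}(a), a positive $\rho$ is at most $\sum_iy_i-\Psi(y)$, which vanishes when all users receive the same value.

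\section{Numerical Results}\label{sec-numerical}
We evaluate the bounds on one static network. The entries are computed from formulas and involve no simulation. Take $J=1$, $a_{i1}=1$ and $b_{i1}=4^ib$, and let $b\to\infty$ and $\epsilon\to0$. The profile is saturated, so $h_i\to1$, $W_B\to n$ and $W\to N$.

At a unit price $\lambda$, User $i$ buys nothing if $b_{i1}\le\lambda$, and otherwise buys at most $1/\sqrt{\lambda b_{i1}}$ \cite[Section IV-A]{CZJ}. The revenue from any price is thus at most $\sum_{i:b_{i1}>\lambda}\sqrt{\lambda/b_{i1}}<2$. Against the NBS, the plain menu attains the share $c_N$. By the proof of Theorem \ref{thm-nash}, this is optimal when the common scale of the values is unknown. Against the KSBS, (\ref{eq-capped}) gives $T\ge mn/(m+1+n/m)$. Table \ref{tab} lists the resulting shares.

\begin{table}[!ht]
\centering
\caption{Revenue as a fraction of $W$ in the saturated single-relay network}\label{tab}
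\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Best unit price, known channels & Plain menu, NBS & Capped menu, KSBS\\
\hline
10 & $\le0.2$ & $0.25$ & $\ge0.369$ \ $(m=4)$\\
100 & $\le0.02$ & $0.25$ & $\ge0.646$ \ $(m=25)$\\
1000 & $\le0.002$ & $0.25$ & $\ge0.822$ \ $(m=125)$\\
\hline
\end{tabular}
\end{table}

The spread of the $b_{i1}$ was chosen to be unfavorable to a unit price. The last two columns do not depend on it.

\section{Conclusion}\label{sec-conclusion}
We studied an operator that has no channel knowledge and sells relay power to users who bargain over its menu without side payments. By paying randomly chosen users a small commission, it secures essentially the fraction $\lfloor N^2/4\rfloor/N^2$ of the maximum total value against every standard solution, and the NBS concedes no more. Against the KSBS, the worst-case share for many users is $4/9$ over all relay networks and $1/3$ over all markets. The users' choice of a fairness criterion therefore affects how much they pay, as well as how they divide the power. The exact share against the KSBS for a fixed number of relays, including one relay, remains open between $4/9-4/N$ and $1/2$.

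\end{document}
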